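\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Complete Decomposition of Symmetric Tensors\\ by Splitting a Single Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T=\sum_{i=1}^n u_i^{\otimes 3}$, where $u_1,\dots,u_n$ is a basis of $\C^n$, and let $B$ bound the condition number of $T$. Koiran and Saha proved that a randomized algorithm recovers the $u_i$ to accuracy $\varepsilon$ with $O(n^3+T_{MM}(n)\log^2\frac{nB}{\varepsilon})$ floating point operations on numbers of $O(\log^4(\frac{nB}{\varepsilon})\log n)$ bits. Here $T_{MM}(n)$ is the cost of a stable matrix product. We give a short proof of their theorem, with two further features:
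\begin{itemize}
\item It calls no diagonalisation algorithm and uses no perturbation theory for eigenvectors. Beyond textbook rounding bounds, it imports only the stability of fast matrix multiplication and inversion.
\item It gives better bounds: $O(n^3+T_{MM}(n)\log B\,(\log B+\log\log\frac4\varepsilon))$ operations and $O(\log^3B+\log\frac1\varepsilon)$ bits.
\end{itemize}
The algorithm iterates $X\mapsto 2X-\sgn(X)$, which produces the binary digits of the real parts of all the eigenvalues of a matrix at once. These digits are used to split one vector into $n$ pieces, and each piece determines one of the $u_i$, scale included.

\medskip\noindent
\textbf{Keywords:} tensor decomposition; finite precision arithmetic; matrix sign function.
\end{abstract}

\section{Introduction}

Writing a tensor as a sum of rank-one terms is a basic task in data analysis and in the learning of latent variable models; see for instance \cite{KB09,HK13}. When the components are linearly independent, the task reduces to an eigenvector computation \cite{Har70,LRA93}. Koiran and Saha \cite{KS22} showed that, for well-conditioned symmetric tensors of order 3, the whole computation can be done in linear time and polylogarithmic precision. Their proof combines the diagonalisation theorem of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS20} with a separate error analysis of each of seven steps.

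In this paper we prove their theorem with a different algorithm, designed so that a single crude induction controls all of its rounding errors.

\subsection{Symmetric tensor decomposition}

As in \cite{KS22}, we call $T\in\C^n\otimes\C^n\otimes\C^n$ \emph{diagonalisable} when it has a \emph{complete decomposition}
\begin{equation}\label{eq:dec}
T=\sum_{i=1}^n u_i\otimes u_i\otimes u_i,\qquad u_1,\dots,u_n\ \text{a basis of }\C^n .
\end{equation}
The tensor determines the $u_i$, apart from their order and from factors that are cube roots of unity \cite{Har70}. We fix one decomposition and write $V$ for the matrix with columns $u_1,\dots,u_n$. The symbol $\|\cdot\|$ stands for the Hermitian norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are in base 2.

\subsection{Approximate tensor decomposition}

Let $0<\varepsilon\le1$. An \emph{$\varepsilon$-approximate decomposition} of $T$ is a basis of $\C^n$ that can be ordered as $u'_1,\dots,u'_n$ so that $\|u'_i-\zeta_iu_i\|\le\varepsilon$ for all $i$, where the $\zeta_i$ are cube roots of unity. This is the forward error criterion of \cite{KS22}.

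\subsection{Model of Computation}

We work in the floating point model of \cite{Hig02,BGKS20,KS22}. A machine with $\log(1/\uu)$ bits of precision commits a relative error of modulus at most $\uu$, chosen by an adversary, whenever it stores a number or performs one of the operations $+,-,\times,\div$. This applies to the entries of the input too. Square roots and cube roots are available with the same relative error, and we have no control over which cube root is returned. As in \cite{BGKS20}, the machine can take real and imaginary parts and compare real numbers. Our only source of randomness is a supply of unbiased bits.

\subsection{Results and Techniques}

\begin{definition}[Condition number \cite{KS22}]
For a diagonalisable tensor $T$, set $\kappa(T)=\|V\|_F^2+\|V^{-1}\|_F^2$.
\end{definition}

Each singular value $\sigma$ of $V$ contributes $\sigma^2+\sigma^{-2}\ge2$, so $\kappa(T)\ge 2n$. We write $T_{MM}(n)$ for the cost of a numerically stable product of $n\times n$ matrices (Section~\ref{sec:prelim}).

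\begin{theorem}[Main Theorem]\label{th:main}
On input a diagonalisable tensor $T$, a number $B\ge\kappa(T)$ and $\varepsilon\in(0,1]$, Algorithm~2 returns an $\varepsilon$-approximate decomposition of $T$ with probability at least $1-\frac1{8nB}$. It performs
\[
O\Big(n^3+T_{MM}(n)\,\log B\,\big(\log B+\log\log\tfrac4\varepsilon\big)\Big)
\]
arithmetic operations, and
\[
O\big(\log^3B+\log\tfrac1\varepsilon\big)
\]
bits of precision are enough.
\end{theorem}

This contains the main theorem of \cite{KS22}, since each of the three bounds is at least as strong as its counterpart there:
\begin{itemize}
\item The number of operations is $O(n^3+T_{MM}(n)\log^2\frac{nB}{\varepsilon})$. With fast matrix multiplication and $B=\mathrm{poly}(n)$, our count remains $O(n^3)$ even for $\varepsilon=2^{-\mathrm{poly}(n)}$.
\item The number of bits is $O(\log^3\frac{nB}\varepsilon)$, against $O(\log^4(\frac{nB}{\varepsilon})\log n)$ in \cite{KS22}.
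\item The success probability exceeds $1-\frac1n$. For $n\ge2$ it therefore exceeds the bound $(1-\frac1n-\frac{12}{n^2})(1-\frac1{\sqrt{2n}}-\frac1n)$ of \cite{KS22}. (That expression is not a probability for $n=1$.)
\end{itemize}

\subsubsection{Related work and discussion}

We know of two earlier analyses of this problem in finite precision. The one in \cite{KS22} starts from the eigenvalue algorithm of \cite{BGKS20}, whose own proof requires random matrix theory, pseudospectra and a study of deflation. To this it adds perturbation bounds for eigenvectors and their condition numbers, a trace algorithm that finds the scale of each component, and the Carbery--Wright and multivariate Markov inequalities. The second, in Saha's thesis \cite{Sah23}, treats the same algorithm more economically through a composition theorem for stable algorithms. As reported in \cite{KS22}, it needs $O(\log^{12}(\frac{nB}{\varepsilon})\log n)$ bits. The extension to fewer than $n$ components in \cite{KS24} also builds on that algorithm. Our proof uses none of the tools just listed.

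Several of our ingredients are well known. The quotient of two random combinations of slices comes from simultaneous diagonalisation \cite{Har70,LRA93}, and its eigenvalue gaps were studied in \cite{BCMV14,KS22}. Newton's iteration for the matrix sign function is due to Roberts \cite{Rob80}. Lemma~\ref{lem:newton} is its classical convergence proof; see \cite[Chapter 5]{Hig08} and, in nearly the same form as here, \cite[Lemma 3.1]{Col26}. Splitting a spectrum with the sign function goes back to Beavers and Denman \cite{BD74}, and keeping the spectrum away from a fine grid by randomization is an idea that we take from \cite{BGKS20}.

The closest eigenvalue algorithms are those of Shah \cite{Sha24} and Colbrook \cite{Col26}. Like ours, they bisect a region without trying to balance the numbers of eigenvalues on the two sides. Both reach logarithmic precision, by a finer analysis than ours. However, the first is restricted to Hermitian matrices, and the second computes a Schur form in cubic time up to logarithmic factors, which is not enough for Theorem~\ref{th:main}. Like \cite{BGKS20}, both compute bases of invariant subspaces and recurse on smaller matrices. We avoid this recursion.

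The loop that replaces it has relatives elsewhere. Separating eigenvectors one binary digit at a time is the principle of quantum phase estimation \cite{Kit95,Ral21}, which inspired the classical Hermitian algorithm of Ben-Or and Eldar \cite{BE18}. Doubling a list of vectors with one matrix product and then pruning it to length at most $n$ is reminiscent of Keller-Gehrig's algorithm \cite{KG85}. Hsu and Kakade \cite{HK13} fix the scale of a component by pairing it with the contraction vector, much as we do in our last step. We have not found the loop itself in the literature.

\subsubsection{The Algorithm}

Let $T_1,\dots,T_n$ be the slices of $T$, that is, $T_h=(T_{ijh})_{i,j}$. For $x\in\C^n$ put $T^{(x)}=\sum_h x_hT_h$. The matrix $\sgn(X)$ is obtained from a diagonalisable matrix $X$ by replacing each eigenvalue with the sign of its real part. In outline, the algorithm is this.
\begin{enumerate}
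\item[(i)] Draw $a,b\in\C^n$ at random. Let $X$ be $T^{(b)}(T^{(a)})^{-1}$, scaled so that its eigenvalues lie in the unit disc. Start a list with the single vector $T^{(a)}a$.
\item[(ii)] Repeat $O(\log B)$ times: compute $S=\sgn(X)$, replace $X$ by $2X-S$, replace each vector $w$ of the list by the two vectors $\frac12(w\pm Sw)$, and delete the zero vectors.
\item[(iii)] Output $w/(a^Tw)^{2/3}$ for each $w$ in the list.
\end{enumerate}

\subsubsection{Proof overview and organization of the paper}

\textbf{Exact arithmetic.} With $\alpha_i=u_i^Ta$, the starting vector is $\sum_i\alpha_i^2u_i$. The $u_i$ are eigenvectors of $X$, and each round sorts the terms of this sum by one more digit of the real part of the eigenvalue. The list consists of sums over disjoint sets of indices. It therefore has at most $n$ members, and one matrix product updates all of them. In the end the members are the vectors $w=\alpha_i^2u_i$, and $a^Tw=\alpha_i^3$ reveals the scale. This is proved in Section~\ref{sec:exact}, after two lemmas in Section~\ref{sec:sign}.

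\textbf{Finite precision.} Suppose for this overview that $1/\varepsilon=B^{O(1)}$. When the signs are computed by Newton's iteration, the algorithm is a sequence of $O(\log^2B)$ matrix operations. In exact arithmetic all the iterates are diagonal in the same basis $V$, so scalar estimates bound their norms, and those of their inverses, by $B^{O(1)}$. Each operation thus multiplies the accumulated error by at most $B^{O(1)}$. We can afford this loss at every step, since it adds up to $O(\log^3B)$ bits (Section~\ref{sec:finite}). The spectrum of a computed matrix is never considered.

\textbf{Probabilistic analysis.} Once $a$ is fixed, the eigenvalues are linear in $b$. The conditions that we need then follow by counting grid points in an interval (Section~\ref{sec:prob}).

\section{Preliminaries: Fast and Stable Linear Algebra}\label{sec:prelim}

\subsection{Parameters}

Let $K=2^L$ be the least power of two with $K\ge8nB$. Since $B\ge2n$, we have $K\ge16n^2$ and $L=O(\log B)$. We will often use the bounds $\|V\|_F,\|V^{-1}\|_F\le\sqrt B$. Set
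\[
\ell=\lceil\log\log\tfrac4\varepsilon\rceil\ge1,\qquad k=7L+1,\qquad m=40L+\ell,\qquad R=K^{31}.
\]
The algorithm will make $k$ rounds of $m$ Newton steps each, and $R$ will bound all the exact matrices. No attempt is made to optimize the constants.

\subsection{Matrix Multiplication and Inversion}

For $n\uu$ small, an inner product $x^Ty$ of length $n$ is computed with error $O(n\uu)\|x\|\|y\|$ \cite[Section 3.1]{Hig02}. We compute matrix-vector products and norms of vectors in this way. The matrix $T^{(x)}$ counts as a matrix-vector product, with $T$ viewed as an $n^2\times n$ matrix. For the other products and for inverses we use the following result of \cite{DDHK07,DDH07}, in the form given in \cite[Theorem 2.10]{BGKS20} and also used in \cite{KS22}.

\begin{theorem}\label{th:ddh}
Let $\omega$ be the exponent of matrix multiplication and fix $\nu>0$. There are floating point algorithms $\mathrm{MM}$ and $\mathrm{INV}$ for $n\times n$ matrices, of cost $T_{MM}(n)=O(n^{\omega+\nu})$ and $O(T_{MM}(n))$ respectively, and a polynomially bounded function $\mu$, such that
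\begin{align*}
\|\mathrm{MM}(Y,Z)-YZ\|&\le\uu\,\mu(n)\,\|Y\|\,\|Z\|,\\
\|\mathrm{INV}(Y)-Y^{-1}\|&\le\uu\,\mu(n)\,\big(\|Y\|\,\|Y^{-1}\|\big)^{8\log n}\,\|Y^{-1}\|.
\end{align*}
\end{theorem}

A factor with fewer than $n$ columns is padded with zeros. We need only the following weak consequence of these bounds.

\begin{lemma}\label{lem:local}
There is a constant $c_0>0$ such that, whenever $2^{c_0L^2}\uu\le1$, each of the following has error at most $2^{c_0L^2}\uu$ in Frobenius norm on operands of Frobenius norm at most $2R$: storing $Y$; computing $cY+c'Z$ with $|c|,|c'|\le2$; computing $YZ$; and computing $Y^{-1}$, provided that $\|Y^{-1}\|\le2R$.
\end{lemma}

\begin{proof}
In each case the error is at most $\uu\,n^{O(1)}(2R)^{O(1+\log n)}$. Now use $n\le2^L$ and $R=2^{31L}$.
\end{proof}

\section{The sign function and the doubling map}\label{sec:sign}

For $z\in\C$ with $\re z\ne0$, let $\sgn z\in\{-1,1\}$ be the sign of $\re z$. If $X=V\diag(x_i)V^{-1}$ and no $x_i$ has zero real part, then $\sgn(X)=V\diag(\sgn x_i)V^{-1}$. We will only take signs of numbers in the region
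\[
\Omega=\{z\in\C:\ |\re z|\ge K^{-14},\ |z|\le2K^7\}.
\]
The \emph{doubling map} is $d(z)=2z-\sgn z$, and $d^t$ denotes its $t$-th iterate.

\begin{lemma}\label{lem:digits}
Let $|z|<1$ and $\dist(\re z,K^{-7}\Z)\ge K^{-14}$. Then $d^t(z)$ is defined and lies in $\Omega$ for $0\le t<k$. Call $(\sgn d^t(z))_{0\le t<k}$ the \emph{word} of $z$. If two such numbers $z,z'$ have the same word, then $|\re(z-z')|<K^{-7}$.
\end{lemma}

\begin{proof}
As long as the iterates are defined, they stay in the strip $\{x:|\re x|<1\}$ and satisfy $d^t(z)\in2^tz+\Z$. For $t<k$ the integer $2^t$ divides $K^7$, so
\[
|\re d^t(z)|\ge2^t\dist(\re z,2^{-t}\Z)\ge K^{-14},\qquad |d^t(z)|\le1+2^t\le2K^7 .
\]
Thus $d^t(z)\in\Omega$, and the next iterate is defined. If $z$ and $z'$ have the same word, then $d^k(z)-d^k(z')=2^k(z-z')=2K^7(z-z')$. The real part of the left-hand side lies in $(-2,2)$, which proves the last claim.
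\end{proof}

\begin{lemma}\label{lem:newton}
Let $X=V\diag(x_i)V^{-1}$ with all $x_i\in\Omega$. Then Newton's iteration
\begin{equation}\label{eq:newton}
Y_0=X,\qquad Y_{r+1}=\tfrac12\big(Y_r+Y_r^{-1}\big)
\end{equation}
is well defined, $\|Y_r\|_F,\|Y_r^{-1}\|_F\le R$ for all $r$, and
\[
\|Y_m-\sgn(X)\|_F\le\tau:=R\cdot2^{-K^{10}2^\ell}.
\]
\end{lemma}

\begin{proof}
Consider first the scalar iteration $y_{r+1}=\frac12(y_r+y_r^{-1})$ with $y_0=x\in\Omega$. This map is odd, so we may assume $\re x>0$. Then $q=\frac{x-1}{x+1}$ satisfies
\[
1-|q|\ge\frac{1-|q|^2}2=\frac{2\re x}{|x+1|^2}\ge2K^{-30}.
\]
By induction, $y_r=(1+q^{2^r})/(1-q^{2^r})$. Hence $|y_r|$ and $|y_r|^{-1}$ are at most $2/(1-|q|)\le K^{30}$. Moreover, since $2^m=K^{40}2^\ell$,
\[
|y_m-1|\le\frac{2|q|^{2^m}}{1-|q|}\le K^{30}\exp\big(-2K^{-30}2^m\big)\le K^{30}\,2^{-K^{10}2^\ell}.
\]
The matrix iteration applies the scalar one to each $x_i$. To conclude, note that $\|V\diag(c_i)V^{-1}\|_F\le B\max_i|c_i|\le K\max_i|c_i|$ for any scalars $c_i$.
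\end{proof}

\section{Complete decomposition in exact arithmetic}\label{sec:exact}

In this section all operations, including the matrix sign, are exact. Let $G$ be the set of vectors of $\C^n$ whose $2n$ real coordinates lie in $[0,1)\cap K^{-10}\Z$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: decomposition by splitting a vector.}

\textbf{Input:} a diagonalisable tensor $T$ and a bound $B\ge\kappa(T)$.

Draw $a,b\in G$ uniformly and independently.
\begin{enumerate}
\item Set $X=K^{-4}\,T^{(b)}(T^{(a)})^{-1}$ and $W=T^{(a)}a$, a matrix with one column.
\item Repeat $k$ times:
\begin{enumerate}
\item Set $S=\sgn(X)$.
\item Replace $X$ by $2X-S$.
\item Set $W_+=\frac12(W+SW)$ and $W_-=\frac12(W-SW)$.
\item Replace $W$ by the matrix of those columns of $W_+$ and $W_-$ that have norm greater than $K^{-7}$. Abort if there are none, or more than $n$.
\end{enumerate}
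\item Compute $a^TW$.
\item For each column $w$ of $W$, output $w/\gamma^2$, where $\gamma$ is a cube root of $a^Tw$.
\end{enumerate}
Abort if a division by zero occurs.
\end{minipage}}
\end{center}

Put $\alpha_i=u_i^Ta$ and $\beta_i=u_i^Tb$. By \eqref{eq:dec} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:slices}
T^{(a)}=V\diag(\alpha_i)V^T,\qquad T^{(b)}=V\diag(\beta_i)V^T,\qquad |\alpha_i|,|\beta_i|\le\sqrt{2nB}\le\tfrac12\sqrt K .
\end{equation}

\begin{definition}\label{def:good}
The pair $(a,b)$ is \emph{good} if the following conditions hold, where $z_i=K^{-4}\beta_i/\alpha_i$:
\begin{enumerate}
\item[(G1)] $|\alpha_i|\ge K^{-3}$ for all $i$;
\item[(G2)] $|\re(z_i-z_j)|\ge K^{-7}$ for all $i\ne j$;
\item[(G3)] $\dist(\re z_i,K^{-7}\Z)\ge K^{-14}$ for all $i$.
\end{enumerate}
\end{definition}

Condition (G1) and \eqref{eq:slices} give $|z_i|\le\frac12K^{-1/2}\le\frac18$. For a good pair, Lemma~\ref{lem:digits} therefore applies to each $z_i$, and the $n$ words are distinct.

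\begin{theorem}\label{th:exact}
If $(a,b)$ is good, Algorithm 1 does not abort and has the following properties.
\begin{enumerate}
\item[(i)] At Step 2(a), $X$ always satisfies the hypothesis of Lemma~\ref{lem:newton}.
\item[(ii)] Each column tested at Step 2(d) is zero or has norm at least $2K^{-7}$.
\item[(iii)] The columns of the final $W$ are the vectors $\alpha_i^2u_i$, in some order, and the corresponding entries of $a^TW$ are $\alpha_i^3$. The outputs are thus the $u_i$, up to cube roots of unity.
\item[(iv)] The data $T,a,b$ and all the matrices formed in Steps 1--3 have Frobenius norm at most $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $J\subseteq\{1,\dots,n\}$ let $w_J=\sum_{i\in J}\alpha_i^2u_i$. If $J$ is not empty, (G1) gives
\begin{equation}\label{eq:long}
\|w_J\|\ge K^{-6}/\|V^{-1}\|\ge2K^{-7}.
\end{equation}
Let $\mathcal P_t$ be the partition of $\{1,\dots,n\}$ according to the first $t$ letters of the word of $z_i$. We claim that after $t$ rounds,
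\[
X=V\diag\big(d^t(z_i)\big)V^{-1}\quad\text{and the columns of $W$ are the $w_J$, $J\in\mathcal P_t$.}
\]
For $t=0$ this follows from \eqref{eq:slices}. Suppose that it holds for some $t<k$. Then $S=V\diag(\sgn d^t(z_i))V^{-1}$, so $2X-S=V\diag(d^{t+1}(z_i))V^{-1}$ and
\[
\tfrac12(w_J\pm Sw_J)=w_{J_\pm},\qquad\text{where } J_\pm=\{i\in J:\ \sgn d^t(z_i)=\pm1\}.
\]
By \eqref{eq:long}, Step 2(d) keeps $w_{J_\pm}$ exactly when $J_\pm$ is not empty. These sets are the classes of $\mathcal P_{t+1}$, and their number is between $1$ and $n$. This proves the claim and (ii). Item (i) follows from Lemma~\ref{lem:digits}. Item (iii) holds because the words are distinct, so that $\mathcal P_k$ consists of singletons.

For (iv), we have $\|a\|,\|b\|\le\sqrt{2n}$ and $\|T\|_F\le\sum_i\|u_i\|^3\le B^{3/2}$. By \eqref{eq:slices} and (G1), the matrices $T^{(a)}$, $T^{(b)}$, $(T^{(a)})^{-1}$ and $T^{(b)}(T^{(a)})^{-1}$ have Frobenius norm at most $BK^4$. Each $X$ and each $S$ is of the form $V\diag(c_i)V^{-1}$ with $|c_i|\le1+2^k\le K^8$, hence has Frobenius norm at most $K^9$. Each of $W,SW,W_\pm$ is the product of $V$ by a matrix with at most $n^2$ entries of modulus at most $K$, hence has Frobenius norm at most $\sqrt B\,nK\le K^2$. Finally $\|a^TW\|\le K^3$.
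\end{proof}

\section{Complete decomposition in finite arithmetic}\label{sec:finite}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 2: decomposition in finite precision.}

\textbf{Input:} $T$, $B$ and $\varepsilon$.

Run Algorithm 1 on a floating point machine. At Step 2(a), take for $S$ the result $Y_m$ of $m$ steps of the iteration \eqref{eq:newton}.
\end{minipage}}
\end{center}

Steps 1--3 of Algorithm 2 form a sequence of \emph{instructions} of five kinds: a linear combination $cY+c'Z$ with $|c|,|c'|\le2$, a product, an inversion, the assignment $S=Y_m$, and the column selection of Step 2(d). Step 1 takes six instructions, each round takes $2m+6$, and Step 3 takes one. Their total number is
\[
s=k(2m+6)+7\le24Lm .
\]

\begin{theorem}\label{th:finite}
Let $p=64sL+2^\ell$ and suppose that $\log(1/\uu)\ge p+c_0L^2$. If $(a,b)$ is good, Algorithm 2 returns an $\varepsilon$-approximate decomposition of $T$.
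\end{theorem}

\begin{proof}
We compare the machine with a \emph{reference run}. This run executes the same instructions in exact arithmetic, except that it replaces each assignment $S=Y_m$ by $S=\sgn(X)$. Its matrices $X,S,W$ are therefore those of Algorithm~1. By Theorem~\ref{th:exact} and Lemma~\ref{lem:newton}, every matrix in the reference run, including every inverse, has Frobenius norm at most $R$.

\medskip\noindent
\textbf{Error created by one instruction.} The rounding errors covered by Lemma~\ref{lem:local} are at most $2^{-p}$. The same is true of the truncation error $\tau$ of Lemma~\ref{lem:newton}. Indeed, $m\le21L2^\ell$ and $K\ge16$, so
\[
p+\log R\le1536L^2m+2^\ell+31L\le2^{16}L^3\,2^\ell\le K^{10}2^\ell .
\]

\noindent
\textbf{Error accumulated in Steps 1--3.} We show by induction on $j\le s$ that the two runs select the same columns during the first $j$ instructions, and that every matrix $\tilde Y$ stored or computed up to that point is close to its reference value $Y$:
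\begin{equation}\label{eq:induction}
\|\tilde Y-Y\|_F\le E_j:=K^{63j}\,2^{-p}.
\end{equation}
Since $2^{-p}\le\varepsilon K^{-64s}$ and $s\ge32$, all these bounds satisfy
\[
E_j\le\delta:=\varepsilon K^{-32}\le\frac1{2R}.
\]
For $j=0$, only $T,a,b$ have been stored, and Lemma~\ref{lem:local} applies. Assume the statement for some $j<s$. The computed operands of the next instruction then have Frobenius norm at most $2R$. We first bound the error that this instruction would produce if it were applied to them without rounding.
\begin{itemize}
\item For a linear combination, the error is at most $4E_j$.
\item For a product, $\tilde Y\tilde Z-YZ=\tilde Y(\tilde Z-Z)+(\tilde Y-Y)Z$ has Frobenius norm at most $3RE_j$.
\item For an inversion, $\|Y^{-1}\|\,\|\tilde Y-Y\|\le\frac12$, so $\tilde Y$ is invertible and $\|\tilde Y^{-1}\|\le2R$. Hence $\tilde Y^{-1}-Y^{-1}=\tilde Y^{-1}(Y-\tilde Y)Y^{-1}$ has Frobenius norm at most $2R^2E_j$.
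\item For the assignment, $\|\tilde Y_m-\sgn(X)\|_F\le E_j+\tau$.
\item For the selection, Theorem~\ref{th:exact}(ii) shows that a computed column has norm at most $\delta$ if its reference value is zero, and at least $2K^{-7}-\delta$ otherwise. Norms are evaluated with relative error $O(n\uu)$, so the comparison with $K^{-7}$ has the same outcome in both runs. The selected matrix has error at most $2E_j$.
\end{itemize}
Rounding adds at most $2^{-p}$ by Lemma~\ref{lem:local}. In all cases the new error is at most $2R^2E_j+2\cdot2^{-p}\le K^{63}E_j=E_{j+1}$, which completes the induction.

\medskip\noindent
\textbf{Error in Step 4.} By \eqref{eq:induction}, Theorem~\ref{th:exact}(iii) and (G1), the computed columns of $W$ and entries of $a^TW$ can be written as
\[
\alpha_i^2(u_i+h_i)\quad\text{and}\quad\alpha_i^3(1+\theta_i),\qquad\text{with }\|h_i\|\le K^6\delta,\quad|\theta_i|\le K^9\delta .
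\]
Any cube root of the second quantity equals $\zeta_i\alpha_i(1+\theta_i)^{1/3}$, where $\zeta_i^3=1$ and the power is the principal one. As $\zeta_i^{-2}=\zeta_i$, Step 4 without rounding would return $\zeta_i(1+\theta_i)^{-2/3}(u_i+h_i)$. The cube root, the squaring and the division each have relative error at most $\uu\le\delta$. So each coordinate of the actual output $u_i'$ is the corresponding coordinate of $\zeta_i(u_i+h_i)$, multiplied by a factor within $K^{10}\delta$ of $1$. It follows that
\[
\|u'_i-\zeta_iu_i\|\le K^6\delta+K^{10}\delta\,(\sqrt B+1)\le K^{12}\delta\le\varepsilon/K .
\]
Finally, the matrix with columns $u'_i$ is within $\sqrt n/K<B^{-1/2}$ of $V\diag(\zeta_i)$, whose least singular value is at least $B^{-1/2}$. The $u'_i$ therefore form a basis.
\end{proof}

\section{Probability Analysis of the Gaps}\label{sec:prob}

\subsection{Most pairs are good}

\begin{lemma}\label{lem:anti}
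Let $y\in\C^n$ with $\|y\|\ge K^{-1/2}$, let $t\in\R$ and let $\rho\ge K^{-10}$. For $x$ uniform in $G$,
\[
\Pr\big[\,|\re((Vy)^Tx)-t|<\rho\,\big]\le2K\rho .
\]
\end{lemma}

\begin{proof}
The quantity $\re((Vy)^Tx)$ is a real linear form in the $2n$ real coordinates of $x$. Its vector of coefficients has norm $\|Vy\|\ge(BK)^{-1/2}$, so one coefficient has absolute value at least $(2nBK)^{-1/2}\ge2/K$. Fix all the other coordinates. The event confines the remaining one to an interval of length at most $K\rho$, which contains at most $K^{11}\rho+1$ of its $K^{10}$ possible values.
\end{proof}

\begin{theorem}\label{th:prob}
A uniformly random pair $(a,b)\in G\times G$ is good with probability at least $1-1/K$.
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis. Lemma~\ref{lem:anti} with $x=a$, $y=e_i$, $t=0$ and $\rho=K^{-3}$ shows that (G1) fails for a given $i$ with probability at most $2K^{-2}$.

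Now fix $a$ satisfying (G1). Since $|\alpha_i|\le\sqrt K$, we may apply the lemma with $x=b$ in the following two ways.
\begin{itemize}
\item Take $y=e_i/\alpha_i-e_j/\alpha_j$, so that $(Vy)^Tb=K^4(z_i-z_j)$. With $t=0$ and $\rho=K^{-3}$, we find that (G2) fails for a given pair $\{i,j\}$ with probability at most $2K^{-2}$.
\item Take $y=e_i/\alpha_i$, so that $(Vy)^Tb=K^4z_i$. With $\rho=K^{-10}$, we find that $\re z_i$ is at distance less than $K^{-14}$ from a given point with probability at most $2K^{-9}$. As $|z_i|\le\frac18$, only the points of $K^{-7}\Z\cap[-\frac14,\frac14]$ matter, and there are at most $K^7$ of them. So (G3) fails for a given $i$ with probability at most $2K^{-2}$.
\end{itemize}
The total probability of failure is at most $\big(2n+\binom n2\big)\cdot2K^{-2}\le4n^2K^{-2}\le1/K$.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{th:main}}

\textbf{Correctness.} By Theorems~\ref{th:finite} and~\ref{th:prob}, Algorithm 2 succeeds with probability at least $1-\frac1K\ge1-\frac1{8nB}$.

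\medskip\noindent
\textbf{Running time.} Drawing $a$ and $b$ takes $40nL$ random bits and $O(nL)$ operations. Forming $T^{(a)}$ and $T^{(b)}$ takes $O(n^3)$ operations, and the tensor is not read again. The abort rule ensures that $W$ has at most $n$ columns, whether or not $(a,b)$ is good. Every other instruction therefore costs $O(T_{MM}(n))$, and Step 4 costs $O(n^2)$. The total is $O(n^3+s\,T_{MM}(n))$, where
\[
s\le24Lm=O\big(\log B\,(\log B+\log\log\tfrac4\varepsilon)\big).
\]

\noindent
\textbf{Precision.} Theorem~\ref{th:finite} asks for $p+c_0L^2=O(L^3+L^2\ell+2^\ell)$ bits. Since $L^2\ell\le L^3+\ell^3$ and $\ell^3=O(2^\ell)$, this is $O(L^3+2^\ell)=O(\log^3B+\log\frac1\varepsilon)$. \qed

\end{document}
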